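# The Price of Rate Double Robustness under Covariate-Induced Dependent Left Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When entry into a cohort is delayed and depends on covariates, the mean of a transformed event time can be estimated doubly robustly from estimates of two conditional distribution functions. Existing efficiency results control an integral of one estimation error against the other, in place of the usual product of their norms. We show that no estimator is efficient under the usual condition alone, and we determine what has to be paid. We consider uncensored data with strict overlap, an atomless covariate distribution, densities bounded above and below on the overlap interval, and a nondegenerate piecewise Lipschitz transformation. The nuisance estimates are treated as fixed inputs. Every estimator fails to be efficient, at a generic fixed law, for some nuisance estimates with uniform errors $o(n^{-1/4})$. Suppose next that an estimator has local asymptotic mean squared error at most $V/n+M^2\varepsilon_F^2\varepsilon_G^2$, where $\varepsilon_F,\varepsilon_G$ are the nuisance errors in an $L^2$ norm. As $M\to\infty$, the least possible $V$ exceeds the efficiency bound by $\{4/(3\pi)+o(1)\}\Gamma/M$, with $\Gamma>0$ explicit. This is attained by tapering the efficient influence curve for subjects whose event closely follows entry. We also obtain a sharp asymptotic formula for the risk of nearly efficient estimators when the product of the errors is of order $n^{-1/2}$.

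## 1 Introduction

A prevalent cohort enrolls only subjects whose event time $T$ exceeds their entry time $Q$. Long survivors are therefore overrepresented. The classical corrections fail when covariates $Z$ influence both times, as happens when health affects both the age at recruitment and the age at death.

For this problem Wang, Ying and Xu (2022) derived the efficient influence curve (EIC) of the mean of a transformed event time. Their estimator uses estimates $\hat F$ and $\hat G$ of the conditional distribution functions of $T$ and $Q$ given $Z$. With cross-fitting it is efficient if both estimates are consistent and a *cross integral product* is $o(n^{-1/2})$. That quantity is a Stieltjes integral of one estimation error against the other. In problems without a time axis, a product of two norms plays the same role (Chernozhukov et al., 2018; Rotnitzky et al., 2021). The distinction matters, because a product of norms can be checked one learner at a time.

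Later work on truncation retains remainders of integral form (Wang et al., 2024; Morenz et al., 2024). Ying (2023) explained that bounding such integrals by total variation is unsuitable for step-function estimates. For right censoring, Qiu et al. (2025) obtained a bound that is essentially the smaller of the two nuisance errors. These results concern particular estimators. They leave open whether some other estimator is efficient whenever the product of the norms is $o(n^{-1/2})$.

We show that there is none, and we quantify the obstruction. The results are for uncensored data under Assumptions 1–3 below, which require overlap, a piecewise Lipschitz transformation, and a nondegenerate law with atomless covariates and densities bounded above and below. Let $\sigma^2$ be the efficiency bound and let $\rho$ be the limit of $n^{1/2}$ times the product of the $L^2$ nuisance errors.

1. For every estimator and a generic fixed law, some nuisance estimates with uniform errors $o(n^{-1/4})$ destroy efficiency (Theorem 1).
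2. The least $V$ for which the scaled local asymptotic risk can be held below $V+M^2\rho^2$ for all $\rho$ satisfies $V-\sigma^2\sim4\Gamma/(3\pi M)$ as $M\to\infty$ (Theorem 2).
3. If the risk at $\rho=0$ is at most $\sigma^2+\Delta$, the least possible risk at a given $\rho>0$ is asymptotic to $\{18\Gamma\rho\log(1/\Delta)/\pi\}^{2/3}$ as $\Delta\to0$. Without this constraint, the minimax risk exceeds $\sigma^2$ by order $\rho^{2/3}$ as $\rho\to0$ (Theorem 3).

The mechanism relies on observing both $Q$ and $T$. Errors in $\hat F$ and $\hat G$ that oscillate together in time produce a large bias. They also make $Q$ and $T$ appear dependent near the diagonal $Q=T$. The bias can therefore be estimated from the data, at a cost in variance.

We use the structure-agnostic formulation of Balakrishnan et al. (2023), in which the nuisance estimates are given and only their accuracy is assumed. For treatment effects, the usual doubly robust estimator is rate optimal in that formulation (Jin and Syrgkanis, 2024), and it is also efficient under the product condition. Liu et al. (2026) showed that second-order estimators can dominate first-order ones for some quadratic functionals. Closest in spirit is the work of Escanciano and Terschuur (2026), who found that an inefficient moment may be cheaper to correct by a $U$-statistic than the efficient one. They optimize over moments and their corrections, whereas our lower bounds cover all estimators. We know of no earlier bounds of this kind for truncated data.

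Several tools are borrowed. Mixtures over small covariate cells follow Robins et al. (2009). Hardest subfamilies and bias–variance trade-offs are due to Donoho (1994) and Low (1995), and were used for locally misspecified moments by Armstrong and Kolesár (2021). The constrained problem in Theorem 3 is of the type studied by Bickel (1984) and Brown and Low (1996). The optimal taper comes from the minimum-phase filter with a semi-infinite constant slope of Bode (1945).

Section 2 gives the setting. Section 3 states the lower bounds, Section 4 constructs the estimators that attain them, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Notation and Preliminaries

In the full data, let $H$ be the law of $Z$, and let $F$ and $G$ be the conditional distribution functions of $T$ and $Q$. Their densities are $f$ and $g$, and $S=1-F$. The full data law $P^*$ makes $Q$ and $T$ independent given $Z$. Conditional quasi-independence gives the same observed laws and the same estimand.

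We observe $n$ independent copies $O_i$ of $O=(Q,T,Z)$ from $P=P^*(\cdot\mid Q<T)$. Expectations under $P^*$ and $P$ are written $E^*$ and $E$, and $\beta=P^*(Q<T)$. The estimand is $\theta=E^*\{\nu(T)\}$. We usually suppress the argument $z$.

**Assumption 1 (Overlap).** For fixed $0<\tau_1<\tau_2$ and $\delta>0$, all true and estimated distribution functions satisfy, for every $z$,
$$F(\tau_1)=0,\qquad G(\tau_2)=1,\qquad S(\tau_2)\ge\delta,\qquad G(\tau_1)\ge\delta .$$

The estimates need not have densities. Write $I=[\tau_1,\tau_2]$.

**Assumption 2 (Transformation).** The function $\nu$ is bounded and measurable. On $I$ it is a Lipschitz function plus a finite linear combination of indicators $1(t>t_j)$, with $t_j\in(\tau_1,\tau_2)$.

This includes survival probabilities and restricted mean survival times. Our results are local to a law $P_0$, whose components carry the subscript $0$.

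**Assumption 3 (Reference law).** The law $H_0$ is atomless. The densities $f_0,g_0$ are bounded above and away from zero on $(\tau_1,\tau_2)$, uniformly in $z$. The pair $(F_0,G_0)$ satisfies Assumption 1 with a constant larger than $\delta$. The function $\nu-\theta_0$ is not almost everywhere zero on $I$.

Given a function $\psi$ and a continuous pair $(F,G)$, define for $t\in I$
$$a(t)=\frac{\int_{\tau_1}^t\psi\,dF}{S(t)},\qquad J(t)=\frac{\psi(t)+a(t)}{G(t)},\qquad B(t)=\int_{\tau_1}^t\frac{J\,dF}{S},\qquad A=J-B. \tag{1}$$
Let $a$ and $B$ be zero before $\tau_1$ and constant after $\tau_2$. This defines $J$ and $A$ for all $t\ge\tau_1$. On $I$ we have $da=(\psi+a)\,dF/S=G\,dB$.

Take $\psi_0=\nu-\theta_0$. The EIC of Wang et al. (2022, Proposition 1) is, after an integration by parts,
$$\varphi=\beta_0\left\{\frac{\psi_0(T)}{G_0(T)}+\frac{a_0(Q)}{G_0(Q)}-\int_Q^T\frac{a_0\,dG_0}{G_0^2}\right\}=\beta_0\{A_0(T)+B_0(Q)\}.$$
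Thus $\beta_0J_0(t)$ is the value of the EIC at the edge $Q=T=t$ of the observable region. Put
$$\sigma^2=E_0(\varphi^2),\qquad \Gamma=\beta_0\,E_0^*\int_I|J_0(t,Z)|^3f_0(t\mid Z)\,g_0(t\mid Z)\,dt .$$
If $J_0(\cdot,z)$ vanished almost everywhere on $I$, so would $a_0(\cdot,z)$ and then $\psi_0$. Hence $\Gamma>0$ and $\sigma^2>0$.

Let $D$ consist of $\tau_1$, $\tau_2$ and the points $t_j$. We measure errors by
$$|e|_I^2=\int_Ie(t)^2dt+\sum_{t\in D}e(t)^2,\qquad \|e\|^2=E^*\,|e(\cdot,Z)|_I^2,$$
where $E^*$ refers to the true law.

An *estimator* is any sequence of rules $\hat\theta_n(O_1,\dots,O_n;\hat F,\hat G)$, measurable in the observations. The inputs $\hat F,\hat G$ are nonrandom, as they are conditionally on an independent training sample.

A sequence $(P_n,\hat F_n,\hat G_n)$ has *level* $\rho$ if:

- $P_n^*\to P_0^*$ in total variation;
- $\sup_I(|\hat F_n-F_0|+|\hat G_n-G_0|)\to0$ in $H_0$-probability;
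- $\limsup_n n^{1/2}\|\hat F_n-F_n\|\,\|\hat G_n-G_n\|\le\rho$.

The local asymptotic risk of an estimator is
$$R(\rho)=\sup_{L>0}\ \sup_{\text{level }\rho}\ \limsup_n\ E_{P_n}\min\big[n\{\hat\theta_n-\theta(P_n)\}^2,\ L\big].$$

## 3 Lower bounds and the limits of rate double robustness

### 3.1 The product condition does not give efficiency

For bounded measurable $u=(u_1,u_2)$, define $P_u$ by
$$dP_u^*\propto\exp\{u_1(t,z)+u_2(q,z)\}\,dP_0^* .$$
Let $\mathcal U$ be an open ball about zero in the supremum norm, so small that every $P_u$ satisfies Assumptions 1 and 3. Recall that a meagre set is a countable union of nowhere dense sets. By Baire's theorem its complement in $\mathcal U$ is dense.

**Theorem 1 (Impossibility).** *Under Assumptions 1–3, fix any estimator. For every $u$ outside a meagre subset of $\mathcal U$, there are inputs with*
$$\sup_{t,z}|\hat F_n-F_u|+\sup_{t,z}|\hat G_n-G_u|=o(n^{-1/4})$$
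*for which, under the fixed law $P_u$, the sequence $n^{1/2}\{\hat\theta_n-\theta(P_u)\}$ does not converge in distribution to $N\{0,\sigma^2(P_u)\}$.*

So for black-box nuisance estimates, the cross integral condition in Theorem 3 of Wang et al. (2022) cannot be replaced by a product of error norms, even by changing the estimator.

### 3.2 The trade-off between variance and bias

For $M\ge0$, let $V(M)$ be the infimum of the numbers $V$ for which some estimator satisfies
$$R(\rho)\le V+M^2\rho^2\quad\text{for all }\rho\ge0. \tag{2}$$
This is the customary guarantee for a doubly robust estimator: a variance term plus a squared product of errors.

**Theorem 2 (Sharp trade-off).** *Under Assumptions 1–3, $V(M)>\sigma^2$ for every finite $M$, and*
$$\lim_{M\to\infty}M\{V(M)-\sigma^2\}=\frac{4\Gamma}{3\pi}.$$

**Theorem 3 (Constrained and unconstrained minimax risk).** *Under Assumptions 1–3, with infima taken over all estimators:*

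*(i) for each fixed $\rho>0$, as $\Delta\downarrow0$,*
$$\inf\{R(\rho):R(0)\le\sigma^2+\Delta\}=\{1+o(1)\}\left(\frac{18\,\Gamma\rho}{\pi}\log\frac1\Delta\right)^{2/3};$$

*(ii) as $\rho\downarrow0$,*
$$\frac4{15}-o(1)\le\frac{\inf R(\rho)-\sigma^2}{(18\,\Gamma\rho/\pi)^{2/3}}\le\frac13+o(1).$$

**Remark 1.** Suppose that an estimator is asymptotically linear with influence function $\varphi$ under $P_0$ when its inputs are $(F_0,G_0)$. The solution of the EIC estimating equation is an example. Then $R(\rho)=\infty$ for every $\rho>0$.

**Remark 2.** Wang et al. (2022) use the norm $\{E\sup_I|e(\cdot,Z)|^2\}^{1/2}$. It dominates a multiple of $\|e\|$, and the reverse inequality holds for the perturbations in our lower bounds. The orders in Theorems 2 and 3 therefore hold in that norm too. We claim the exact constants only for $\|\cdot\|$.

### 3.3 Reduction to a normal mean

The constants come from a pair of dual extremal problems. Write $\mathcal Fc(\omega)=\int c(s)e^{-i\omega s}ds$.

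**Lemma 1 (Extremal functions).** *Let $\epsilon>0$.*

*(i) There is a real function $w$ with Lipschitz derivative, equal to $0$ on $(-\infty,0]$ and to $1$ for large arguments, such that*
$$\sup|\mathcal Fw''|\le1,\qquad\int_0^\infty(1-w)^2\le\frac4{3\pi}+\epsilon .$$

*(ii) There is a real function $c$, with $\mathcal Fc$ bounded and compactly supported, such that $c'(0)>0$ and*
$$\frac1{2\pi}\int|\mathcal Fc|=1,\qquad c'(0)^3\ge\Big(\frac9\pi-\epsilon\Big)\int_0^\infty(c'')^2 .$$

The function $w$ will be the taper. The function $c$ will be the cross-covariance of the least favorable errors in $F$ and $G$.

For a prior $\Pi$ on $\mathbb R$, let $\mathcal R(\Pi,v)$ be the Bayes risk, under squared error, for estimating $y$ from one $N(y,v)$ observation. The lower bounds in Theorems 2 and 3 follow from three choices of prior in the next result.

**Proposition 1 (Reduction).** *Under Assumptions 1–3, let $0<\Lambda<9\Gamma/\pi$. There is $\mu_0$ such that, for every $\mu\ge\mu_0$, every prior $\Pi$ and every estimator,*
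$$\int R(|y|)\,d\Pi(y)\ge\sigma^2+\mu^2\,\mathcal R(\Pi,\Lambda/\mu^3).$$

## 4 Estimation

### 4.1 A tapered estimating function

Viewed as a function of the full data, the EIC jumps to zero across the diagonal. We smooth this jump and then restore double robustness.

Fix $\epsilon\in(0,1)$, a taper $w$ from Lemma 1, and $M\ge1$. Put $\eta=M^{-2/3}$. From the first $\lceil n^{1/2}\rceil$ observations compute $\check\theta$, the average of $\nu(T_i)$ with weights proportional to $1/\hat G(T_i\mid Z_i)$. Smooth the inputs by
$$\bar F(t)=\frac1\eta\int_{t-\eta}^t\hat F(s)\,ds,\qquad\bar G(t)=\frac1\eta\int_t^{t+\eta}\hat G(s)\,ds .$$
Let $J_\psi,A_\psi,B_\psi$ be given by (1) for $(\bar F,\bar G)$. Define a local bandwidth, a time change and a tapering factor:
$$\gamma(t)=\epsilon+\sup_{s\in I}\Big\{|J_{\nu-\check\theta}(s)|-\frac{|t-s|}\epsilon\Big\},\qquad\Phi(t)=\int_{\tau_1}^t\frac{ds}{\gamma(s)},\qquad w_M(q,t)=w[M\{\Phi(t)-\Phi(q)\}].$$

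On the square $\mathcal S=(\tau_1,\tau_2]^2$ set
$$W_\psi(q,t)=\psi(t)-\{A_\psi(t)+B_\psi(q)\}\,w_M(q,t). \tag{3}$$
Extend this function in two steps, with integrals over $(\tau_1,\tau_2]$:
$$W_\psi(q,t)=-\frac{\int W_\psi(s,t)\,d\hat G(s)}{\hat G(\tau_1)}\quad(q\le\tau_1<t\le\tau_2),\qquad W_\psi(q,t)=-\frac{\int W_\psi(q,s)\,d\hat F(s)}{\hat S(\tau_2)}\quad(q\le\tau_2<t). \tag{4}$$

Now $W_\psi$ integrates to zero against $d\hat G(q)$ and against $d\hat F(t)$. It also equals $\psi(t)$ on the unobserved region $t\le q$. These properties make
$$U_\psi(O)=\psi(T)-W_\psi(Q,T)$$
doubly robust. The extension uses the algebra of two-list capture–recapture (see Das et al., 2021), with the events $Q\le\tau_1$ and $T>\tau_2$ as the lists.

Since $U_\psi$ is linear in $\psi$, the estimating equation has the solution
$$\hat\theta_M=\sum U_\nu(O_i)\Big/\sum U_1(O_i),$$
where the sums run over $i>\lceil n^{1/2}\rceil$.

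### 4.2 Rate double robustness with a product of norms

Let $\mathbb G_n$ be the empirical process of these remaining observations, centered under $P_n$. Put $\rho_n=n^{1/2}\|\hat F_n-F_n\|\,\|\hat G_n-G_n\|$.

**Theorem 4 (Tapered estimator).** *Under Assumptions 1–3, consider any sequence of finite level.*

*(i) For fixed $\epsilon$ and $M$,*
$$n^{1/2}\{\hat\theta_M-\theta(P_n)\}=\mathbb G_n\varphi_M+b_n+o_p(1),\qquad|b_n|\le(M+K_\epsilon M^{2/3})\rho_n .$$
*Here $b_n$ is independent of $\mathbb G_n$, and $K_\epsilon$ depends on neither $M$ nor the sequence. The bounded function $\varphi_M$ does not depend on the sequence, and it satisfies $E_0\varphi_M=0$, $E_0\{\varphi(\varphi_M-\varphi)\}=0$ and*
$$\limsup_{\epsilon\to0}\ \limsup_{M\to\infty}\ M\,E_0(\varphi_M-\varphi)^2\le\frac{4\Gamma}{3\pi}.$$

*(ii) If $\epsilon$ is fixed, $M_n\to\infty$ and $M_n\rho_n\to0$, then $n^{1/2}\{\hat\theta_{M_n}-\theta(P_n)\}=\mathbb G_n\varphi+o_p(1)$.*

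**Remark 3.** If a bound $\rho_n=O(r_n)$ with $r_n\to0$ is known, then $M_n=r_n^{-1/2}$ gives efficiency, however slowly $r_n$ decreases. Thus the $o(n^{-1/4})$ in Theorem 1 cannot be replaced by any prescribed faster rate.

## 5 Discussion

In the setting studied here, efficiency and a bias bound of product form are incompatible. For large $M$, halving the excess variance doubles the best possible bias constant. The exchange rate depends on the EIC only through its values on the diagonal.

Some questions remain. The constant in Theorem 3(ii) is determined only within a factor $5/4$, and we do not find $V(M)$ for finite $M$. The estimator $\hat\theta_M$ does not use $P_0$, but the tuning that attains Theorem 3 uses $\Gamma$ and $\rho$. Our lower bounds do not restrict procedures that exploit further structure, such as smoothness in $z$ or accurate density estimates. We have not treated right censoring or finite-sample performance.

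# Supplementary Material

Section S1 records an identity for the EIC, and Section S2 proves Lemma 1. Sections S3 and S4 prove Proposition 1 and Theorem 1. Section S5 proves Theorem 4, and Section S6 deduces Theorems 2 and 3.

## S1 Preliminaries

**Lemma 2.** *Let $W_0(q,t)=\psi_0(t)-\{A_0(t)+B_0(q)\}1(q<t)$. Then $\int W_0\,dG_0(q)=0$ for $t>\tau_1$, and $\int W_0\,dF_0(t)=0$ for $q\le\tau_2$. Moreover,*
$$\beta_0E_0^*[\psi_0(T)\{A_0(T)+B_0(Q)\}]=\sigma^2. \tag{5}$$

*Proof.* Drop the subscripts. Since $G\,dB=da$,
$$\int_{q<t}\{A(t)+B(q)\}\,dG(q)=J(t)G(t)-a(t)=\psi(t).$$
For $q\le\tau_2$, the function $q\mapsto\int_q^\infty A\,dF+B(q)S(q)$ has differential $-J\,dF+S\,dB=0$. Its value at $\tau_2$ is $\int\psi\,dF$. This proves the first two claims.

It follows that $W_0$ is orthogonal to $A(T)+B(Q)$ under $P_0^*$. Writing $\psi=W_0+(A+B)1(Q<T)$ gives (5). ∎

## S2 The extremal problem

*Proof of Lemma 1.* For $\operatorname{Re}\zeta>0$ define
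$$\Omega(\zeta)=\exp\Big(-\frac2\pi\int_0^\zeta\frac{\arctan s}{s}\,ds\Big).$$
For $|\zeta|\le1$ we have
$$\log\Omega(\zeta)=-\frac2\pi\sum_{j\ge0}\frac{(-1)^j\zeta^{2j+1}}{(2j+1)^2}.$$
Differentiating logarithms and using $\arctan\zeta+\arctan(1/\zeta)=\pi/2$ gives $\zeta\Omega(\zeta)=\Omega(1/\zeta)$.

These two formulas show that $\Omega$ is bounded and continuous on the closed half-plane, and that
$$|\Omega(i\omega)|=\min(1,|\omega|^{-1}),\qquad\Omega'(0)=-\frac2\pi,\qquad\Big|\frac{1-\Omega}{\zeta}\Big|\le\frac K{1+|\zeta|},\qquad\Big|\frac{1/\Omega-1}{\zeta}\Big|\le K. \tag{6}$$
By the Paley–Wiener theorem, $(1-\Omega)/\zeta$ is the Laplace transform of a real $\phi\in L^2(0,\infty)$. In Fourier formulas below, $\Omega$ means $\Omega(i\omega)$.

Apply Poisson's formula to $\operatorname{Re}(1-\Omega)$ at a real point $\zeta>0$, divide by $\zeta$, and let $\zeta\downarrow0$. Monotone convergence gives
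$$\frac1\pi\int\frac{\operatorname{Re}(1-\Omega)}{\omega^2}\,d\omega=\frac2\pi.$$
Put $\lambda(\omega)=(1-|\Omega|^2)/\omega^2=(\omega^2-1)_+/\omega^4$, so that $(2\pi)^{-1}\int\lambda=2/(3\pi)$. Since $|1-\Omega|^2=2\operatorname{Re}(1-\Omega)-(1-|\Omega|^2)$, Parseval's identity yields
$$\int_0^\infty\phi^2=\frac2\pi-\frac2{3\pi}=\frac4{3\pi}.$$

(i) Let $1_+$ be the indicator of $(0,\infty)$. Let $w_1$ be the convolution of $1_+-\phi$ with a smooth probability density $\varrho$ supported in $[0,h]$. Then $w_1$ is smooth and vanishes on $(-\infty,0]$, and $\mathcal Fw_1'=\Omega\,\mathcal F\varrho$. Hence $w_1',w_1''\in L^2$ and $|\mathcal Fw_1''|\le1$. Also $1_+-w_1\to\phi$ in $L^2$ as $h\to0$.

Take a smooth, even, compactly supported $\chi$ with $\chi(0)=1$ and $\mathcal F\chi\ge0$. Put $\chi_L=\chi(\cdot/L)$ and $w_2=1_+-(1_+-w_1)\chi_L$. Then $w_2'$ is Lipschitz, $|1_+-w_2|\le|1_+-w_1|$, and
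$$w_2''=w_1''\chi_L+2w_1'\chi_L'-(1_+-w_1)\chi_L''.$$
The transform of the first term is an average of translates of $\mathcal Fw_1''$, so it is bounded by one. The other terms have $L^1$ norm $O(L^{-1/2})$ by the Cauchy–Schwarz inequality.

Take $w(s)=w_2(s/b)$, where $b=\max(1,\sup|\mathcal Fw_2''|)$. Choosing $h$ small and then $L$ large proves (i).

(ii) For $h>0$ define a real function $c_h$ by $\mathcal Fc_h=i\omega\,\Omega\,\lambda/(1-ih\omega)$. Because $(\omega^2-1)_+\Omega=1/\overline\Omega-\Omega$,
$$\mathcal Fc_h''=\frac{\mathcal F\phi}{1-ih\omega}+\frac{1/\overline\Omega-1}{i\omega(1-ih\omega)}.$$
The conjugate of the last term is the boundary value of $-(1/\Omega-1)/\{\zeta(1+h\zeta)\}$, which lies in the Hardy space $H^2$ by (6). That term is therefore the transform of a function supported on the negative half-line. Consequently $c_h''\to\phi$ in $L^2(0,\infty)$ as $h\to0$.

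Since $|\omega\Omega|=1$ on the support of $\lambda$, Parseval's identity gives
$$\int_0^\infty c_h''\phi=-c_h'(0)-\frac1{2\pi}\int\frac{\lambda}{1-ih\omega}\,d\omega .$$
Thus, as $h\to0$,
$$-c_h'(0)\to\frac2\pi,\qquad\frac1{2\pi}\int|\mathcal Fc_h|\to\frac2{3\pi},\qquad\int_0^\infty(c_h'')^2\to\frac4{3\pi}.$$
The cube of the first limit divided by the product of the other two is $9/\pi$.

We have $\omega\mathcal Fc_h\in L^1$ and $\omega^2\mathcal Fc_h\in L^2$. Restricting $\mathcal Fc_h$ to a large symmetric interval therefore changes each of the three quantities arbitrarily little. Multiplying by a negative normalizing constant finishes the proof. ∎

## S3 Least favorable perturbations

We first perturb $F_0$ and $G_0$ through a shared unobserved variable $\xi$. We then show that $\xi$ can be hidden in the covariate. Primes denote time derivatives, and $E_\xi$ averages over $\xi$.

**Lemma 3.** *Let $0<\Lambda<9\Gamma/\pi$. There are constants $K,\mu_0$ with the following property. For every $\mu\ge\mu_0$ there are functions $p_1(t,z,\xi)$ and $p_2(q,z,\xi)$, uniformly Lipschitz in time and vanishing off $(\tau_1,\tau_2)$, such that*
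$$|p_j|\le K,\qquad E_\xi p_j=0,\qquad E_\xi\|p_j\|^2=1\qquad(j=1,2),$$
*with norms under $H_0$. The bounded function $k=E_\xi(p_1'p_2')/\{f_0(t)g_0(q)\}$, taken as zero off $\mathcal S$, satisfies*
$$E_0(\varphi k)=\mu,\qquad E_0(k^2)\le\mu^3/\Lambda .$$

*Proof.* Take $c$ from Lemma 1(ii). Let $\xi=(\omega,\alpha)$, where $\omega$ has density $|\mathcal Fc|/(2\pi)$ and $\alpha$ is independent and uniform on $[0,2\pi]$.

In this proof put $\gamma=|J_0|+\epsilon$ and $\Phi(t)=\int_{\tau_1}^t1/\gamma$. Write $[\![h]\!]=\iint h\,dt\,dH_0$, with $t$ ranging over $I$. Let $r(t,z)$ be uniformly Lipschitz in $t$, zero on $D$ and off $I$, with $[\![r^2]\!]=1$. For $m\ge1$ set
$$p_1=\sqrt2\,r(t)\cos\{m\omega\Phi(t)+\alpha+\arg\mathcal Fc(\omega)\},\qquad p_2=\sqrt2\,|r(q)|\cos\{m\omega\Phi(q)+\alpha\}.$$
The first three properties hold with $K=\sqrt2\sup|r|$. By Fourier inversion,
$$E_\xi\{p_1(t)p_2(q)\}=r(t)|r(q)|\,c[m\{\Phi(t)-\Phi(q)\}]. \tag{7}$$

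Two integrations by parts give
$$\iint_{q<t}\{A_0(t)+B_0(q)\}p_1'(t)p_2'(q)\,dq\,dt=\int J_0\,p_1'p_2\,dt+\int p_1p_2\,dB_0 .$$
Averaging and using (7), we obtain
$$E_0(\varphi k)=m\,c'(0)\,[\![J_0\,r|r|/\gamma]\!]+K_1, \tag{8}$$
where $K_1$ does not depend on $m$.

Also by (7), uniformly,
$$E_\xi(p_1'p_2')=-m^2\frac{r(t)|r(q)|}{\gamma(t)\gamma(q)}\,c''[m\{\Phi(t)-\Phi(q)\}]+O(m).$$
Regard $h_1=r^2/(\gamma f_0)$ and $h_2=r^2/(\gamma g_0)$ as functions of $x=\Phi(t)$, extended by zero. The square of the leading term, divided by $f_0(t)g_0(q)$ and integrated over $q<t$, equals
$$m^3\int_0^\infty c''(s)^2\int h_1(x)\,h_2(x-s/m)\,dx\,ds .$$
The remainder has squared norm $O(m^2)$. Continuity of translation in $L^2$ and dominated convergence give
$$m^{-3}E_0(k^2)\to\beta_0^{-1}\,[\![r^4/(\gamma^3f_0g_0)]\!]\int_0^\infty(c'')^2 .$$
Therefore, as $m\to\infty$,
$$\frac{\{E_0(\varphi k)\}^3}{E_0(k^2)}\to\frac{c'(0)^3}{\int_0^\infty(c'')^2}\cdot\frac{\beta_0\,[\![J_0\,r|r|/\gamma]\!]^3}{[\![r^2]\!]\,[\![r^4/(\gamma^3f_0g_0)]\!]}. \tag{9}$$

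The second factor is unchanged when $r$ is multiplied by a positive constant. At
$$r_*=\operatorname{sgn}(J_0)|J_0|^{3/2}(f_0g_0)^{1/2}$$
it tends to $\Gamma$ as $\epsilon\to0$. Mollifying $r_*$ in $t$ and cutting it off near $D$ gives permissible functions that converge to $r_*$ boundedly and almost everywhere.

We may thus fix $\epsilon$ and $r$ so that the limit in (9) exceeds $\Lambda$. By (8), $E_0(\varphi k)$ takes every sufficiently large value as $m$ increases. ∎

Fix such perturbations and $(x,y)\in\mathbb R^2$. For large $n$, both factors of
$$\ell_\xi=\Big\{1+\frac{x\beta_0A_0(t)}{n^{1/2}}+\frac{\operatorname{sgn}(y)|y|^{1/2}}{n^{1/4}}\,\frac{p_1'}{f_0}\Big\}\Big\{1+\frac{x\beta_0B_0(q)}{n^{1/2}}+\frac{|y|^{1/2}}{n^{1/4}}\,\frac{p_2'}{g_0}\Big\}$$
are positive.

For any measurable *labeling* $z\mapsto\xi(z)$, the law $dP^*\propto\ell_{\xi(z)}\,dP_0^*$ belongs to the model. Since $\int p_j'=0$, we have, uniformly in time, $z$ and the labeling,
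$$|F-F_0|\le\frac{|y|^{1/2}|p_1|}{n^{1/4}}+O(n^{-1/2}),\quad|G-G_0|\le\frac{|y|^{1/2}|p_2|}{n^{1/4}}+O(n^{-1/2}),\quad\frac{dH}{dH_0}=1+O(n^{-1/2}). \tag{10}$$

Let $d\bar P_n^*\propto\bar\ell\,dP_0^*$, where $\bar\ell=E_\xi\ell_\xi$. This law generally lies outside the model. Let $\bar P_n$ be its observed law and $\bar\theta_n$ its mean of $\nu(T)$. Using (5) and $\int p_2'=0$, we find
$$\frac{d\bar P_n}{dP_0}=1+\frac{x\varphi+y(k-E_0k)}{n^{1/2}}+O(n^{-1}),\qquad\bar\theta_n=\theta_0+\frac{x\sigma^2}{n^{1/2}}+O(n^{-1}), \tag{11}$$
where the first remainder is uniform.

**Lemma 4.** *Fix a large $n$ and a bounded measurable function $\Psi$ of the sample. There is a labeling whose law $P$ satisfies*
$$|\theta(P)-\bar\theta_n|\le n^{-1},\qquad E_P\Psi\ge E_{\bar P_n}\Psi-n^{-1},$$
*and for which both functions $p_j\{\cdot,z,\xi(z)\}$ have squared norm at most $1+n^{-1}$ under $H_0$.*

*Proof.* Partition the covariate space into $N$ cells of $H_0$-probability $1/N$. Label the cells by independent copies of $\xi$, and let $N\to\infty$ with $n$ fixed.

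The two squared norms and the quantities $E_0\ell_{\xi(Z)}$, $E_0^*\ell_{\xi(Z)}$ and $E_0^*(\nu\ell_{\xi(Z)})$ are sums of $N$ independent terms of size $O(1/N)$. They converge in probability to their means. Hence the requirements on $\theta(P)$ and on the norms hold with probability tending to one.

Next,
$$E_P\Psi=\frac{E_0\{\Psi\prod_i\ell_{\xi(Z_i)}(O_i)\}}{(E_0\ell_{\xi(Z)})^n}.$$
The denominator is bounded away from zero and converges in probability to $(E_0\bar\ell)^n$. When the $Z_i$ lie in distinct cells, the product averages over labelings to $\prod_i\bar\ell(O_i)$. The complementary event has $P_0$-probability at most $n^2/(\beta_0N)$.

So the average of $E_P\Psi$ over labelings tends to $E_{\bar P_n}\Psi$. As $\Psi$ is bounded, this remains true conditionally on the other requirements. For large $N$, some labeling meets all of them. ∎

*Proof of Proposition 1 and Remark 1.* Give the estimator the inputs $(F_0,G_0)$, and put $X_n=n^{1/2}(\hat\theta_n-\theta_0)$. Apply Lemma 4 with $\Psi=\min\{(X_n-x\sigma^2)^2,L\}$. By (10), the resulting laws form a sequence of level $|y|$. With (11), this shows that for all $x,y,L$,
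$$\limsup_nE_{\bar P_n}\min\{(X_n-x\sigma^2)^2,L\}\le R(|y|). \tag{12}$$

For the estimator of Remark 1, take $x=0$. Le Cam's third lemma gives $X_n\to N(\mu y,\sigma^2)$ under $\bar P_n$. Thus $R(|y|)\ge\mu^2y^2$ for arbitrarily large $\mu$, which proves the remark.

For the proposition we may assume $R(0)<\infty$, since $R$ is nondecreasing. Then $X_n$ is tight under $P_0$. Put
$$s=k-E_0k-\mu\varphi/\sigma^2,\qquad\iota=E_0(s^2)\le\mu^3/\Lambda,\qquad x'=x\sigma^2+\mu y .$$
The score in (11) is $x'\varphi/\sigma^2+ys$, and $s$ is orthogonal to $\varphi$.

Along a subsequence, $\{X_n,\,n^{-1/2}\sum\varphi(O_i),\,n^{-1/2}\sum s(O_i)\}$ converges under $P_0$ to some $(X,Y_1,Y_2)$. By (11) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it converges under $\bar P_n$ to the same law reweighted by
$$\exp\{x'Y_1/\sigma^2-x'^2/(2\sigma^2)+yY_2-y^2\iota/2\}.$$
In this family $Y_1\sim N(x',\sigma^2)$ and $Y_2\sim N(y\iota,\iota)$ are independent. The conditional law of $X$ given $(Y_1,Y_2)$ is free of the parameters. So $X$ is a randomized estimator of $x'-\mu y$, and by (12) its mean squared error is at most $R(|y|)$.

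Give $x'$ a $N(0,b)$ prior, independently of $y\sim\Pi$. The posterior factorizes. Moreover, $Y_2$ is no more informative than a $N(y,\Lambda/\mu^3)$ observation. Hence
$$\int R(|y|)\,d\Pi\ge\frac{b\sigma^2}{b+\sigma^2}+\mu^2\mathcal R(\Pi,\Lambda/\mu^3).$$
Let $b\to\infty$. ∎

## S4 Impossibility at a fixed law

*Proof of Theorem 1.* Let $d_n(u,\hat F,\hat G)$ be the bounded Lipschitz distance between $N\{0,\sigma^2(P_u)\}$ and the law of $n^{1/2}\{\hat\theta_n-\theta(P_u)\}$ under $P_u$. For fixed $n$ and fixed inputs it is continuous in $u$.

Let $\mathcal U_{ij}$ be the set of $u\in\mathcal U$ such that $d_n\le1/i$ for all $n\ge j$ and all inputs whose uniform errors are both strictly less than $n^{-1/4}/j$. This set is closed in $\mathcal U$.

Call $u$ *good* if $d_n\to0$ for all inputs with uniform errors $o(n^{-1/4})$. A good $u$ belongs to $\bigcup_j\mathcal U_{ij}$ for every $i$. Otherwise we could use offending inputs along a subsequence and exact inputs elsewhere.

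The boundary of a closed set is nowhere dense. It therefore suffices to show that every good point lies on the boundary of some $\mathcal U_{ij}$. Suppose that a good point $u^\circ$ does not. Then for each $i$ it is interior to some $\mathcal U_{ij}$.

Rename $P_{u^\circ}$ as $P_0$, and use the inputs $(F_0,G_0)$. The interior property gives
$$n^{1/2}\{\hat\theta_n-\theta(P_{u_n})\}\to N(0,\sigma^2)\quad\text{under }P_{u_n} \tag{13}$$
whenever $u_n\to u^\circ$ and $(F_{u_n},G_{u_n})$ is uniformly within $o(n^{-1/4})$ of $(F_0,G_0)$.

First apply (13) to the laws of Section S3 with $y=0$. They form a one-parameter submodel with score $\varphi$, along which $\theta$ has derivative $\sigma^2$. In this submodel the estimator is regular, and its limit is normal with variance equal to the information bound $\sigma^2$. Such an estimator is asymptotically linear in the efficient influence function (van der Vaart, 1998, Lemma 8.14). Hence, under $P_0$,
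$$X_n=n^{1/2}(\hat\theta_n-\theta_0)=n^{-1/2}\sum_i\varphi(O_i)+o_p(1).$$

Now take $x=0$, $\mu=j$ and $y=1/j$, for large integers $j$. Le Cam's third lemma gives $X_n\to N(1,\sigma^2)$ under $\bar P_n$. Lemma 4, with $\Psi=1(X_n>1)$, gives laws $P_{n,j}$ in the model such that
$$|\theta(P_{n,j})-\theta_0|\le1/n,\qquad\liminf_nP_{n,j}(X_n>1)\ge1/2 .$$
For fixed $j$, the parameters of these laws tend to $u^\circ$. By (10) and Lemma 3, their uniform errors are at most $\{Kj^{-1/2}+o(1)\}n^{-1/4}$, with $K$ independent of $j$.

Let $j=j_n\to\infty$ sufficiently slowly. Then the lower limit of $P_{n,j_n}(X_n>1)$ is still at least $1/2$. But (13) applies, and shows that this probability tends to $\operatorname{pr}\{N(0,\sigma^2)>1\}<1/2$. This is a contradiction. ∎

## S5 Asymptotics of the tapered estimator

In this section $\psi$ is $1$ or $\nu-\vartheta$ with $|\vartheta|\le\sup|\nu|$, and we often omit it from subscripts. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\epsilon$, $w$ and the quantities in Assumptions 1–3. They do not depend on $M$, $z$, $n$ or the inputs.

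**Lemma 5 (Product bound).** *For any $(F,G)$ satisfying Assumption 1, and each $z$,*
$$\Big|\iint W_\psi\,dG\,dF\Big|\le\Big\{M\sup_I\frac{|J_\psi|}{\gamma}+O(M^{2/3})\Big\}\,|F-\hat F|_I\,|G-\hat G|_I .$$

*Proof.* Write $\langle e_1,e_2\rangle=\iint_{\mathcal S}W\,de_2(q)\,de_1(t)$. Take $e_1=F-\hat F$ and $e_2=G-\hat G$. By (4),
$$\iint W\,dG\,dF=\Big\langle e_1+\frac{e_1(\tau_2)}{\hat S(\tau_2)}\hat F,\ \ e_2-\frac{e_2(\tau_1)}{\hat G(\tau_1)}\hat G\Big\rangle. \tag{14}$$

The functions $A$ and $B$ are bounded. The function $B$ is Lipschitz, and $A$ is left-continuous and Lipschitz between points of $D$. Their Lipschitz constants are $O(1/\eta)=O(M^{2/3})$. The function $\gamma$ is bounded above and below, and is $(1/\epsilon)$-Lipschitz.

The first derivatives of $w_M$ are $O(M)$ and vanish off a band $0\le t-q\lesssim1/M$. Hence on $\mathcal S$ we have $|W|\lesssim1$, and every section $\partial_qW(\cdot,t)$ or $\partial_tW(q,\cdot)$ has $L^2$ norm $O(M^{2/3})$.

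Integrate (14) by parts in each variable in which an error $e_j$ appears. The boundary and jump terms involve $e_j$ only at points of $D$. The functions $\hat F$ and $\hat G$ have variation at most one. The bounds above therefore give
$$\iint W\,dG\,dF=\iint_{\mathcal S}\partial_q\partial_tW\ e_1(t)e_2(q)\,dq\,dt+O(M^{2/3})\,|e_1|_I|e_2|_I ,$$
where the derivative is taken almost everywhere.

On the band, $A(t)+B(q)=J(t)+O(M^{-1/3})$ and $\gamma(q)/\gamma(t)=1+O(1/M)$. Differentiating (3) thus gives
$$\partial_q\partial_tW=\frac{J(t)}{\gamma(t)}\cdot\frac{M^2w''[M\{\Phi(t)-\Phi(q)\}]}{\{\gamma(t)\gamma(q)\}^{1/2}}+O(M^{5/3})\,1_{\rm band}.$$
By Schur's test, the remainder defines an operator on $L^2(I)$ of norm $O(M^{2/3})$.

The map $e\mapsto(e\gamma^{1/2})\circ\Phi^{-1}$ is an $L^2$ isometry. It turns the second fraction into convolution with $M^2w''(M\,\cdot)$. The norm of that convolution is at most $M\sup|\mathcal Fw''|\le M$. ∎

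**Lemma 6 (Approximation).** *Let $\psi=\nu-\vartheta$, and put*
$$d=|\vartheta-\theta_0|+\sup_I|\hat F-F_0|+\sup_I|\hat G-G_0|.$$
*Uniformly in $q\le\tau_2$ and $t>\tau_1$,*
$$W_\psi-W_0=J_0(t)\{1(q<t)-w_M(q,t)\}\,1_{\mathcal S}+O(d+\eta). \tag{15}$$

*Proof.* On $I$, the smoothed inputs are within $O(d+\eta)$ of $(F_0,G_0)$. Both $\psi_0$ and $J_0/S_0$ have bounded variation there. Integrating by parts in (1) shows that $a,J,B,A$ are within $O(d+\eta)$ of their values at $P_0$. On the band, $A_0(t)+B_0(q)=J_0(t)+O(1/M)$. This proves (15) on $\mathcal S$.

By Lemma 2, $W_0$ satisfies (4) with $(F_0,G_0)$ in place of the inputs. A section of the band has mass $O(d+1/M)$ under $\hat F$ or $\hat G$. The sections of $W_0$ have uniformly bounded variation on $I$, so their integrals against $d(\hat F-F_0)$ or $d(\hat G-G_0)$ are $O(d)$. Applying these facts to the two steps of (4) in turn proves (15) off $\mathcal S$. ∎

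*Proof of Theorem 4.* The weights in $\check\theta$ are bounded and converge in probability to $1/G_0(T\mid Z)$. Since $E_0\{\psi_0(T)/G_0(T\mid Z)\}=0$, we have $\check\theta\to\theta_0$ in probability. Condition on the observations used for $\check\theta$, and take $\psi=\nu-\theta(P_n)$.

Because $U_\psi$ vanishes for $t\le q$,
$$\beta_nE_{P_n}U_\psi=-E_n^*W_\psi,\qquad\beta_nE_{P_n}U_1=1-E_n^*W_1 .$$
By (1), $J_1=1/(\bar G\bar S)\le\delta^{-2}$ on $I$. Thus $|J_\psi|\le\gamma$ on the event $|\check\theta-\theta(P_n)|\le\epsilon\delta^2$, whose probability tends to one. Put $b_n=-n^{1/2}E_n^*W_\psi$ on this event, and $b_n=0$ otherwise.

Lemma 5 and the Cauchy–Schwarz inequality give the stated bound on $b_n$. They also give $E_n^*W_1=O(M\rho_n/n^{1/2})$. The functions $U_\psi$ and $U_1$ are bounded uniformly in $M$. In both parts of the theorem it follows that
$$n^{1/2}\{\hat\theta_M-\theta(P_n)\}=\mathbb G_n(\beta_nU_\psi)+b_n+o_p(1). \tag{16}$$

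In part (ii), $b_n\to0$, and (15) shows that $\beta_nU_\psi\to\varphi$ in $L^2(P_0)$. The $L^2(P_n)$ distance also tends to zero, by boundedness and convergence in total variation. Chebyshev's inequality and (16) prove (ii).

For part (i), let $W^\circ$ be the kernel built from $(F_0,G_0)$, $\check\theta=\theta_0$ and $\psi_0$. Set $\varphi_M=\beta_0(\psi_0-W^\circ)$. For fixed $M$, the argument of Lemma 6 shows that $W_\psi\to W^\circ$ uniformly in $(q,t)$ as $d+|\check\theta-\theta_0|\to0$. The expansion follows from (16) in the same way.

Both $W^\circ$ and $W_0$ integrate to zero in each variable under $P_0^*$, and they agree for $t\le q$. Hence $\varphi_M-\varphi$ has mean zero and is orthogonal to $\varphi=\beta_0\{A_0(T)+B_0(Q)\}$ under $P_0$. Moreover,
$$E_0(\varphi_M-\varphi)^2=\beta_0E_0^*(W^\circ-W_0)^2 .$$

Use (15) with $d=0$, noting that $\eta=o(M^{-1/2})$. As $M\to\infty$, the bandwidth $\gamma$ converges uniformly to
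$$\gamma_\epsilon(t)=\epsilon+\sup_{s\in I}\{|J_0(s)|-|t-s|/\epsilon\}.$$
Substitute $s=M\{\Phi(t)-\Phi(q)\}$. At each Lebesgue point $t\in(\tau_1,\tau_2)$ of $g_0$,
$$M\int_{\tau_1}^t\{1-w_M(q,t)\}^2g_0(q)\,dq\to\gamma_\epsilon(t)\,g_0(t)\int_0^\infty(1-w)^2,$$
and the left side is uniformly bounded. Therefore
$$M\,E_0(\varphi_M-\varphi)^2\to\beta_0\int_0^\infty(1-w)^2\cdot E_0^*\int_IJ_0^2\,\gamma_\epsilon\,f_0g_0\,dt .$$
As $\epsilon\to0$, $\gamma_\epsilon\to|J_0|$ boundedly off $D$. Lemma 1(i) completes the proof. ∎

## S6 The sharp risk bounds

Fix $0<\Lambda<9\Gamma/\pi$ and $\kappa>4\Gamma/(3\pi)$. Each proof ends by letting them tend to these limits. By Theorem 4, we can fix $\epsilon$ so that, for all large $M$ and all $\rho$, the estimator $\hat\theta_M$ satisfies
$$E_0(\varphi_M-\varphi)^2\le\kappa/M,\qquad R(\rho)\le\sigma^2+\kappa/M+(M+K_\epsilon M^{2/3})^2\rho^2. \tag{17}$$

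*Proof of Theorem 2.* The upper bound follows from (17), since $M+K_\epsilon M^{2/3}\sim M$.

Suppose that (2) holds with $M$ large. In Proposition 1 take $\mu=3M$, $v=\Lambda/\mu^3$ and $\Pi=N(0,2v)$. Then $\mathcal R(\Pi,v)=2v/3$, so
$$V+2M^2v\ge\sigma^2+6M^2v,\qquad\text{that is,}\qquad V-\sigma^2\ge\frac{4\Lambda}{27M}.$$
The constant $4\Lambda/27$ tends to $4\Gamma/(3\pi)$. Since $V(M)$ is nonincreasing, $V(M)>\sigma^2$ holds for every finite $M$. ∎

*Proof of Theorem 3.* (i) For the lower bound, fix $0<b<1$. Let $\Pi$ put mass $\Delta$ at $\rho$ and mass $1-\Delta$ at zero. Choose $\mu$ so that $v=\Lambda/\mu^3$ satisfies
$$\rho^2/(2v)=b\log(1/\Delta).$$
Then $\mu\to\infty$ as $\Delta\to0$.

Under $y=\rho$, the log likelihood ratio against $y=0$ is $N\{\rho^2/(2v),\rho^2/v\}$. The posterior probability of $\rho$ therefore tends to zero in probability. Hence $\mathcal R(\Pi,v)\ge\{1-o(1)\}\Delta\rho^2$. If $R(0)\le\sigma^2+\Delta$, Proposition 1 gives
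$$R(\rho)\ge\{1-o(1)\}\mu^2\rho^2-1=\{1-o(1)\}\{2b\Lambda\rho\log(1/\Delta)\}^{2/3}.$$
Let $b\uparrow1$.

For the upper bound, put
$$M=\{\kappa\log(1/\Delta)/(2\rho^2)\}^{1/3},\qquad v=\kappa/M,\qquad h=\{2v\log(1/\Delta)\}^{1/2}=2M\rho .$$
For a large $M'$, let $\hat\theta$ be the point of $[\hat\theta_M-hn^{-1/2},\ \hat\theta_M+hn^{-1/2}]$ nearest to $\hat\theta_{M'}$. By (17) and Minkowski's inequality, whatever the value of $M'$,
$$R(\rho)\le\{1+o(1)\}(3M\rho)^2=\{1+o(1)\}\{(27\kappa/2)\,\rho\log(1/\Delta)\}^{2/3}.$$
The constant $27\kappa/2$ tends to $18\Gamma/\pi$.

It remains to check the constraint. Along any sequence of level zero, the scaled errors of $\hat\theta_M$ and $\hat\theta_{M'}$ converge jointly to $Y+Y_M$ and $Y+Y_{M'}$. These variables are centered and jointly normal, and $Y\sim N(0,\sigma^2)$ is independent of $(Y_M,Y_{M'})$. By (17), $\operatorname{var}Y_M\le v$ and $\operatorname{var}Y_{M'}\le\kappa/M'$. Thus, as $M'\to\infty$,
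$$R(0)\to\sigma^2+E(|Y_M|-h)_+^2\le\sigma^2+v\,e^{-h^2/(2v)}=\sigma^2+v\Delta .$$
For small $\Delta$ we have $v<1$, so a finite $M'$ meets the constraint.

(ii) The upper bound is (17) with $M=\{\kappa/(2\rho^2)\}^{1/3}$. It gives an excess risk of at most $\{3+o(1)\}(\kappa\rho/2)^{2/3}$.

For the lower bound, consider the mean of $N(y,v)$ restricted to $|y|\le\rho$. Its minimax risk, which equals its largest Bayes risk, is at least $(4/5)\,\rho^2v/(\rho^2+v)$ (Donoho et al., 1990). Apply Proposition 1 with $\mu^3=2\Lambda/\rho^2$, so that $v=\rho^2/2$. For small $\rho$ this gives
$$R(\rho)-\sigma^2\ge\frac4{15}\mu^2\rho^2=\frac4{15}(2\Lambda\rho)^{2/3}. \qquad∎$$
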